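# Bayesian Learning with Smooth Best Responses: A Short Proof of Convergence to ε-Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi (2007, 2015a) showed that there are prior beliefs, independent of payoffs, under which smoothly optimizing players almost surely come to play an ε-Nash equilibrium of a discounted repeated game. The beliefs can also be made to predict, up to a small error, everything that arbitrarily given beliefs predict. We give a short, self-contained proof whose core is one fixed point and one likelihood-ratio martingale. The proof gives more than the original theorem. Prediction errors tend to zero, the payoff perturbations need not be symmetric, and one profile of beliefs serves for every ε and all discount factors.

## 1 Introduction

This paper gives a short proof of the possibility theorem of Noguchi (2007) for Bayesian learning in repeated games with perfect monitoring. The theorem says that any prior beliefs can be replaced by new ones with two properties. First, the new beliefs approximately predict whatever the old ones predict. Second, whatever the payoffs and discount factors, they approximately predict the smooth best responses that the players adopt against them. Convergence to approximate Nash equilibrium follows. We prove both properties with no approximation error.

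The obstacle is a circularity. Kalai and Lehrer (1993) obtain convergence when true play is absolutely continuous with respect to beliefs, but true play is itself a response to beliefs. Nachbar (1997, 2005) and Foster and Young (2001) show that prediction and optimization can be incompatible. Norman (2022) reconciles them in a class of games by weakening the notion of learnability. Leike, Taylor, and Fallenstein (2016) and Wyeth et al. (2025) use a fixed point to build priors that give positive weight to their own best responses, for countable classes of computable games. Noguchi's theorem concerns a continuum of games. Giving positive weight to a dense set of best responses is not enough for the Kalai–Lehrer argument, because uniformly close strategies can induce mutually singular measures.

Noguchi's solution embeds the random search and testing of Foster and Young (2003) in the prior. It schedules tests in phases and epochs, constructs beliefs that force opponents to reject theirs, and bounds the probability of reaching an equilibrium and staying there. It also uses a characterization of learnable sets (Noguchi 2015b). The published version (Noguchi 2015a) completes its proof in a supplement of four appendices. We know of no other proof of the theorem.

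Our argument needs none of these devices. Consider a claim such as "player $j$ will choose action $c$ with probability at least $\varphi$." The number $\varphi$ may depend continuously on the beliefs themselves. To each claim we attach a corrected belief, which shifts some probability to $c$ whenever the belief falls short of $\varphi$. We then choose the belief to be the Bayesian mixture of its own corrections. No component of a mixture can have unboundedly higher likelihood than the mixture, and this forces the belief to respect every true claim in the limit. Countably many claims suffice, because a lower bound need not be exact to be true.

The ingredients come from two lines of research. The first is forecasting by fixed points, due to Levin (1976) and Vovk, Takemura, and Shafer (2005). Chernov et al. (2010) use a fixed point to aggregate experts whose advice depends continuously on the current forecast. Our corrections resemble the specialists of Freund et al. (1997) and the traders of Garrabrant et al. (2016). The closest antecedent of our Lemma 3 is Kosoy (2017), whose forecasts approach each of countably many convex sets of measures that contains the truth. Those sets are given in advance. Our claims must depend on the forecasts at all future histories, since players look ahead.

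The second line is Kakade and Foster (2008) and Foster and Hart (2018, 2021). They combine a common deterministic forecast, continuous test functions, and continuous approximate best responses, and obtain approximate stage-game equilibria in most periods. We borrow that combination, but need equilibria of the repeated game in all late periods. No result from either line is used in our proofs.

Section 2 sets out the model, and Section 3 states the main theorem and derives convergence from it. Section 4 constructs the beliefs, and Section 5 proves a condition for merging. Sections 6 and 7 check that condition for the two parts of the theorem. Section 8 comments on the impossibility results. The Appendix proves that smooth best responses are continuous.

## 2 The Model and Concepts

### 2.1 Histories, strategies, and beliefs

The model is that of Noguchi (2007). Players $i=1,\dots,I$ have finite action sets $A_i$, which are fixed throughout, and $A:=\prod_iA_i$. The set of mixed actions $\Delta(A_i)$ carries the maximum norm. Let $H$ be the set of finite histories $h_t=(a^1,\dots,a^t)\in A^t$, including the empty history $h_0$. Concatenation is written $h\cdot h'$.

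A behavior strategy is a map $\sigma_i:H\to\Delta(A_i)$. It is *completely mixed* if all its values lie in $\operatorname{Int}\Delta(A_i)$. Write $\Sigma_i$ for the set of behavior strategies, $\Sigma:=\prod_i\Sigma_i$, and $\Sigma_{-i}:=\prod_{j\ne i}\Sigma_j$. With the product topology, these sets are compact, convex, and metrizable.

A profile $\sigma$ induces a probability measure $\mu_\sigma$ on infinite histories, with expectation $E_\sigma$. Its continuation after $h$ is $\sigma_h(h'):=\sigma(h\cdot h')$. The map $\sigma\mapsto\sigma_h$ is continuous. A *prior belief* of player $i$ is represented by an element $\tilde\rho^i=(\tilde\rho^i_j)_{j\ne i}$ of $\Sigma_{-i}$.

### 2.2 Payoffs and ε-Nash equilibrium

Given a stage payoff $u_i:A\to\mathbb R$ and a discount factor $\delta_i\in[0,1)$, let
$$V_i(\sigma):=(1-\delta_i)\,E_\sigma\sum_{t\ge0}\delta_i^t\,u_i(\sigma(h_t)).$$
The series converges uniformly, so $V_i$ is continuous on $\Sigma$.

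**Definition 1.** A profile $\sigma$ is an *ε-Nash equilibrium* if $V_i(\sigma_i',\sigma_{-i})\le V_i(\sigma)+\varepsilon$ for all $i$ and all $\sigma_i'\in\Sigma_i$.

### 2.3 Smooth best responses

A *payoff perturbation* is a smooth, strictly concave function $v_i:\operatorname{Int}\Delta(A_i)\to\mathbb R$ such that $\|Dv_i(\pi)\|\to\infty$ as $\pi$ approaches the boundary. Its size is $|v_i|:=\sup_\pi|v_i(\pi)|$. For completely mixed $\sigma_i$, let
$$V_i^{v_i}(\sigma):=(1-\delta_i)\,E_\sigma\sum_{t\ge0}\delta_i^t\,\big[u_i(\sigma(h_t))+v_i(\sigma_i(h_t))\big].$$
A strategy $\sigma_i$ is a *smooth best response* to $\rho_{-i}$ if $\sigma_{i,h}$ maximizes $V_i^{v_i}(\cdot,\rho_{-i,h})$ for every $h$. Noguchi calls it the smooth approximate optimal strategy.

**Lemma 1.** *For each $(u_i,\delta_i,v_i)$ there is a continuous map $b_i:\Sigma_{-i}\to\operatorname{Int}\Delta(A_i)$ such that, for every $\rho_{-i}$, the unique smooth best response to $\rho_{-i}$ is $h\mapsto b_i(\rho_{-i,h})$.*

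**Proof.** This is standard dynamic programming, and the details are in the Appendix. ■

### 2.4 Standard facts

Besides Fatou's lemma, the contraction mapping theorem, and Berge's maximum theorem, we use three textbook results.

- *Schauder–Tychonoff theorem.* A continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.
- *Separability.* If $X$ is compact and metrizable, then the space $C(X)$ of continuous real functions, and each of its subsets, is separable in the supremum norm.
- *Lévy's theorem.* If $Y$ is a bounded measurable function of the infinite history, then $E_\sigma[Y\mid h_t]\to Y$, $\mu_\sigma$-a.s.

## 3 Main Result

**Definition 2.** A belief $\tilde\rho^i$ *$\epsilon$-learns to predict* $\sigma_{-i}$ with $\sigma_i$ if, for all $j\ne i$,
$$\limsup_{t\to\infty}\|\tilde\rho^i_j(h_t)-\sigma_j(h_t)\|\le\epsilon\qquad\mu_{(\sigma_i,\sigma_{-i})}\text{-a.s.}$$
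The *learnable set* $M_{-i}(\tilde\rho^i,\sigma_i)$ consists of the $\sigma_{-i}$ for which this holds with $\epsilon=0$.

**Theorem 1.** *For any prior beliefs $(\tilde\rho^i)_i$, there is a profile $\rho^*\in\Sigma$ such that the beliefs $\tilde\rho^i_*:=\rho^*_{-i}$ have the following properties.*

*(1) For all $i$ and all $\sigma_i$, we have $M_{-i}(\tilde\rho^i,\sigma_i)\subset M_{-i}(\tilde\rho^i_*,\sigma_i)$.*

*(2) For any stage payoffs, discount factors, and payoff perturbations, the profile $\sigma^*$ of smooth best responses to $(\tilde\rho^i_*)_i$ satisfies*
$$\max_j\|\rho^*_j(h_t)-\sigma^*_j(h_t)\|\to0\qquad\mu_{\sigma^*}\text{-a.s.}$$

**Remark 1.** Theorem 1 of Noguchi (2007) fixes $\epsilon>0$ before choosing the beliefs and allows an error of $\epsilon$ in both parts. In (2) it also requires the perturbations to be symmetric and sufficiently small. It is therefore implied by Theorem 1 above.

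Sections 4–7 prove Theorem 1. We first deduce convergence to approximate equilibrium.

**Theorem 2.** *Take the beliefs of Theorem 1. For any $\varepsilon>0$, any stage payoffs and discount factors, and any perturbations with $|v_i|<\varepsilon/2$ for all $i$, the following holds $\mu_{\sigma^*}$-a.s.: $\sigma^*_{h_t}$ is an ε-Nash equilibrium for all sufficiently large $t$.*

This contains Theorem 2 of Noguchi (2007), in which the beliefs may depend on $\varepsilon$ and on an upper bound for the discount factors.

**Proof.** We first show that predictions also become accurate off the realized path. Let $d(h):=\max_j\|\rho^*_j(h)-\sigma^*_j(h)\|$ and $Y_T:=\sup_{t\ge T}d(h_t)$. By Theorem 1(2), $Y_T\to0$ a.s.

By Lemma 1 and compactness, there is $l>0$ such that $\sigma^*$ gives every action profile probability at least $l$ after every history. So for $h'$ of length $k$ and $t\ge T$,
$$l^k\,d(h_t\cdot h')\le E_{\sigma^*}[Y_T\mid h_t].$$
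Let $t\to\infty$, using Lévy's theorem, and then let $T\to\infty$. Since $H$ is countable, almost surely
$$d(h_t\cdot h')\to0\quad\text{for every }h'\in H.\tag{3.1}$$

Fix a path satisfying (3.1), and suppose that $\sigma^*_{h_t}$ fails to be an ε-Nash equilibrium infinitely often. Along a subsequence, one player $i$ has deviations $\sigma_i^t$ that gain more than $\varepsilon$, and by compactness $\sigma_i^t\to\sigma_i$ and $\sigma^*_{h_t}\to\tau$. Then $V_i(\sigma_i,\tau_{-i})\ge V_i(\tau)+\varepsilon$.

By (3.1), $\rho^*_{h_t}\to\tau$ along the same subsequence. Hence, for every $h'$,
$$\tau_i(h')=\lim b_i(\rho^*_{-i,\,h_t\cdot h'})=b_i(\tau_{-i,h'}).$$
Thus $\tau_i$ maximizes $V_i^{v_i}(\cdot,\tau_{-i})$. Since $|V_i^{v_i}-V_i|\le|v_i|$, no completely mixed deviation from $\tau$ raises $V_i$ by more than $2|v_i|<\varepsilon$. Completely mixed strategies are dense, so the same bound holds for $\sigma_i$. This is a contradiction. ■

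## 4 Prior Belief Formation

### 4.1 Floors

A *floor* is a function $\varphi:\Sigma\times H\to(-\infty,1]$ that is continuous in its first argument. We read $\varphi(\rho,h)$ as a proposed lower bound for the probability of an action after $h$, when the beliefs are $\rho$.

Let $\Psi$ be a countable dense subset of $\{\psi\in C(\Sigma):\psi\le1\}$. Let $\mathcal F$ be the countable family consisting of the floors

- (F1) $\varphi(\rho,h)=\psi(\rho_h)$, for $\psi\in\Psi$;
- (F2) $\varphi(\rho,h)=\tilde\rho^i_j(h)[c]-1/m$, for $i\ne j$, $c\in A_j$, and $m=1,2,\dots$.

This family does not depend on payoffs, discount factors, or perturbations.

### 4.2 Corrected beliefs

Fix a player $j$, and list the elements of $\mathcal F\times A_j$ as $(\varphi_n,c_n)$, $n\ge1$. Given $\rho\in\Sigma$, define $s_n(h)\in[0,\tfrac12]$ and $g_n\in\Sigma_j$ by
$$s_n(h):=\tfrac12\max\{0,\ \varphi_n(\rho,h)-\rho_j(h)[c_n]\},\tag{4.1}$$
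$$g_n(h):=(1-s_n(h))\,\rho_j(h)+s_n(h)\,e_{c_n},\tag{4.2}$$
where $e_c$ is the point mass at $c$. Let $g_0$ be the strategy that always mixes uniformly.

### 4.3 Constructing the prior belief

For $g\in\Sigma_j$, let
$$L(g,h_t):=\prod_{k=1}^t g(h_{k-1})[a^k_j]$$
be the likelihood of player $j$'s actions in $h_t$. With weights $w_n:=2^{-n-1}$, $n\ge0$, the Bayesian mixture of the $g_n$ is
$$\Phi_j(\rho)(h):=\frac{\sum_{n\ge0}w_nL(g_n,h)\,g_n(h)}{\sum_{n\ge0}w_nL(g_n,h)}.\tag{4.3}$$
Doing this for every $j$ defines a map $\Phi:\Sigma\to\Sigma$.

**Lemma 2.** *The map $\Phi$ has a fixed point $\rho^*$. Each $\rho^*_j$ is completely mixed and, with $g_n$ evaluated at $\rho^*$,*
$$L(\rho^*_j,h)\ge w_nL(g_n,h)\qquad\text{for all }n\text{ and }h.\tag{4.4}$$

**Proof.** Fix $h$. The $n$th term of each series in (4.3) is continuous in $\rho$ and bounded by $w_n$. The term $n=0$ keeps the denominator positive. So $\Phi$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point $\rho^*$. The term $n=0$ in the numerator makes $\rho^*_j$ completely mixed.

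Let $N(h)$ be the denominator of (4.3) at $\rho^*$. Then $N(h_0)=1$ and $N(h\cdot a)=N(h)\,\rho^*_j(h)[a_j]$. Hence $N(h)=L(\rho^*_j,h)$, which gives (4.4). ■

From now on $\rho^*$ is fixed, and $s_n$ and $g_n$ are evaluated at $\rho^*$.

## 5 A Condition for Merging

The next lemma says that $\rho^*$ comes to respect every floor that true play eventually respects.

**Lemma 3.** *Fix any $\sigma\in\Sigma$, any player $j$, and any $n\ge1$. With $\mu_\sigma$-probability one, if $\varphi_n(\rho^*,h_t)\le\sigma_j(h_t)[c_n]$ for all large $t$, then $s_n(h_t)\to0$.*

**Proof.** Write $p:=\rho^*_j$, and drop the index $n$. Both $p$ and $g\ge p/2$ are completely mixed, so we may define
$$r(h):=\sum_{a_j\in A_j}\sigma_j(h)[a_j]\,\frac{p(h)[a_j]}{g(h)[a_j]}>0,\qquad Z_t:=\frac{L(p,h_t)}{L(g,h_t)}\prod_{k<t}\frac1{r(h_k)}.$$
By the definition of $r$, the process $Z_t$ is a positive $\mu_\sigma$-martingale with mean one. Fatou's lemma gives $\liminf Z_t<\infty$ a.s. By (4.4), $Z_t\ge w/\prod_{k<t}r(h_k)$. Therefore, almost surely,
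$$\prod_{k<t}r(h_k)\ \text{ does not tend to }0.\tag{5.1}$$

Now fix $h$, and put $s:=s(h)$, $x:=\sigma_j(h)[c]$, and $y:=g(h)[c]$. By (4.2), $p(h)=(g(h)-se_c)/(1-s)$. Substituting gives
$$r(h)=\frac{1-sx/y}{1-s}=1-\frac{s\,(x-y)}{(1-s)\,y}.$$
Suppose that $\varphi(\rho^*,h)\le x$. If $s>0$, then (4.1) and (4.2) give $x\ge p(h)[c]+2s\ge y+s$. Since $(1-s)y\le1$, we obtain
$$r(h)\le1-s^2.$$
This inequality also holds if $s=0$.

So on a path satisfying the hypothesis, $r(h_t)\le1-s(h_t)^2$ for all large $t$. Together with (5.1), this forces $\sum_ts(h_t)^2<\infty$. ■

**Definition 3.** The family $\mathcal F$ *tracks* $\sigma_j$ along an infinite history if, for every $c\in A_j$ and $\eta>0$, there is $\varphi\in\mathcal F$ such that
$$\sigma_j(h_t)[c]-\eta\le\varphi(\rho^*,h_t)\le\sigma_j(h_t)[c]\qquad\text{for all large }t.\tag{5.2}$$

**Corollary 1.** *Fix any $\sigma\in\Sigma$ and any $j$. With $\mu_\sigma$-probability one, if $\mathcal F$ tracks $\sigma_j$, then $\|\rho^*_j(h_t)-\sigma_j(h_t)\|\to0$.*

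**Proof.** Discard the countably many null sets of Lemma 3, and take a remaining path along which $\mathcal F$ tracks $\sigma_j$. Given $c$ and $\eta$, choose $n$ such that $c_n=c$ and $\varphi_n$ satisfies (5.2). Then $s_n(h_t)\to0$, and by (4.1), for large $t$,
$$\rho^*_j(h_t)[c]\ \ge\ \varphi_n(\rho^*,h_t)-2s_n(h_t)\ \ge\ \sigma_j(h_t)[c]-\eta-2s_n(h_t).$$
As $\eta$ is arbitrary, $\liminf_t\big(\rho^*_j(h_t)[c]-\sigma_j(h_t)[c]\big)\ge0$ for every $c$. These finitely many differences sum to zero, so each tends to zero. ■

## 6 Learning to Predict True Strategies

The floors (F1) track every smooth best response.

**Proposition 1.** *For any $(u_j,\delta_j,v_j)$, let $\sigma^*_j$ be the smooth best response to $\rho^*_{-j}$. Then, for every $\sigma_{-j}$,*
$$\|\rho^*_j(h_t)-\sigma^*_j(h_t)\|\to0\qquad\mu_{(\sigma^*_j,\sigma_{-j})}\text{-a.s.}$$

**Proof.** Fix $c\in A_j$ and $\eta>0$. By Lemma 1, the function $f(\rho):=b_j(\rho_{-j})[c]$ is continuous on $\Sigma$, and $\sigma^*_j(h)[c]=f(\rho^*_h)$ for all $h$. Choose $\psi\in\Psi$ within $\eta/2$ of $f-\eta/2$. Then $f-\eta\le\psi\le f$, so the corresponding floor (F1) satisfies (5.2) along every path. Apply Corollary 1. ■

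Taking $\sigma_{-j}=\sigma^*_{-j}$ for each $j$ proves Theorem 1(2).

## 7 Merging with Any Learnable Set

The floors (F2) track everything that the given beliefs learn.

**Proposition 2.** *If $\sigma_{-i}\in M_{-i}(\tilde\rho^i,\sigma_i)$, then $\sigma_{-i}\in M_{-i}(\rho^*_{-i},\sigma_i)$.*

**Proof.** Fix $j\ne i$. Almost surely under $\mu_{(\sigma_i,\sigma_{-i})}$, for each $c$ and $m$ we have $|\tilde\rho^i_j(h_t)[c]-\sigma_j(h_t)[c]|\le1/m$ for all large $t$. The corresponding floor (F2) then satisfies (5.2) with $\eta=2/m$. Apply Corollary 1. ■

This is Theorem 1(1), and the proof of Theorem 1 is complete.

**Remark 2.** Noguchi describes his beliefs by an explicit testing procedure. Ours are chosen jointly by a fixed point theorem, and we make no claim that they can be computed. The theorems assert only existence, so this difference does not affect their statements.

## 8 Implication to Impossibility Results

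The only feature of behavior used in Proposition 1 is that a player's current mixed action is a fixed continuous function of the continuation belief. Exact best responses admit no such description in games like matching pennies. This is where the argument stops short of the setting of Foster and Young (2001).

Nachbar (1997, 2005) shows, for a large class of two-player games, that learnable sets of strategies satisfying his richness conditions cannot also contain the players' optimal strategies. Noguchi (2007) explains the coexistence of this result with his own by a uniformity requirement: Nachbar asks a player to learn the opponent's true strategy under many different strategies of his own. By Proposition 1, the belief $\rho^*_j$ learns $\sigma^*_j$ under every strategy of the other player. For these beliefs, then, that uniformity is not the obstacle. There is no conflict with Nachbar's theorem, because we do not claim that $\sigma^*$ belongs to a learnable product of sets satisfying his richness conditions.

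## 9 Appendix: Proof of Lemma 1

We drop the subscript from $u_i$, $\delta_i$, and $v_i$, and write $\rho$ for an element of $\Sigma_{-i}$. We may assume that $A_i$ has at least two elements.

### 9.1 The one-period problem

For $q\in\mathbb R^{A_i}$, let $G_q(\pi):=q\cdot\pi+v(\pi)$ on $\operatorname{Int}\Delta(A_i)$. We show that $G_q$ has a unique maximizer $\beta(q)$ and that $\beta$ is continuous. Gradients and balls are taken within the affine hull of the simplex.

Let $\pi^\circ$ be the uniform mixed action, and let $B\subset\operatorname{Int}\Delta(A_i)$ be a closed Euclidean ball with center $\pi^\circ$ and radius $\kappa>0$. Restrict $q$ to a bounded set. The function $v$ is bounded above by its tangent plane at $\pi^\circ$, and it is bounded below on $B$. By concavity, there is therefore a constant $C$ such that
$$DG_q(\pi)\cdot(\pi'-\pi)\ \ge\ G_q(\pi')-G_q(\pi)\ \ge\ -C$$
for all such $q$, all interior $\pi$, and all $\pi'\in B$. Minimizing the left side over $\pi'\in B$ gives
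$$DG_q(\pi)\cdot(\pi^\circ-\pi)\ \ge\ \kappa\|DG_q(\pi)\|_2-C.$$

By the boundary condition, the right side is positive outside some compact set $K\subset\operatorname{Int}\Delta(A_i)$ that contains $\pi^\circ$ and does not depend on $q$. From any point outside $K$, moving toward $\pi^\circ$ thus raises $G_q$ until $K$ is reached. So $G_q$ attains its maximum in $K$. The maximizer $\beta(q)$ is unique by strict concavity, and it is continuous in $q$ by the maximum theorem.

The value $\gamma(q):=\max G_q$ satisfies $|\gamma(q)-\gamma(q')|\le\|q-q'\|$, since $|G_q-G_{q'}|\le\|q-q'\|$ everywhere.

### 9.2 The repeated problem

For $W\in C(\Sigma_{-i})$, define
$$q^W(\rho)[a_i]:=\sum_{a_{-i}}\Big(\prod_{j\ne i}\rho_j(h_0)[a_j]\Big)\big(u(a)+\delta W(\rho_a)\big),\qquad a=(a_i,a_{-i}).$$
The operator $W\mapsto\gamma\circ q^W$ maps $C(\Sigma_{-i})$ into itself and is a contraction with modulus $\delta$. Let $W$ be its fixed point, and set $b_i:=\beta\circ q^W$. This map is continuous and has interior values.

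Given $\rho$ and a completely mixed $\sigma_i$, define the loss at $h$ by
$$\lambda(h):=W(\rho_h)-G_{q^W(\rho_h)}(\sigma_i(h)).$$
Then $\lambda(h)\ge0$, with equality if and only if $\sigma_i(h)=b_i(\rho_h)$. Under $\mu_{(\sigma_i,\rho)}$,
$$u(\sigma_i(h_t),\rho(h_t))+v(\sigma_i(h_t))=W(\rho_{h_t})-\delta\,E[W(\rho_{h_{t+1}})\mid h_t]-\lambda(h_t).$$
Multiply by $\delta^t$, take expectations, and sum over $t$. Since $W$ is bounded, the terms in $W$ telescope, leaving
$$V_i^{v}(\sigma_i,\rho)=(1-\delta)\Big(W(\rho)-E\sum_{t\ge0}\delta^t\lambda(h_t)\Big).$$

So the strategy $h\mapsto b_i(\rho_h)$ is optimal, and every optimal strategy begins with $b_i(\rho)$. Applying both statements to each continuation $\rho_h$ proves the lemma. ■
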